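\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\title[Reverse circulant matrices with limited independence]{How much independence does the central limit theorem for reverse circulant matrices need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n\times n$ reverse circulant matrices whose entries have a common standardized law with all moments finite, but are only $r_n$-wise independent. The central limit theorem (CLT) of Maurya and Saha for even polynomials persists whenever $r_n\to\infty$. We show that in this generality it extends to no continuous test function of polynomial growth whose even part is not a polynomial. For Gaussian entries and non-integer $s>1$, the CLT holds for all such inputs and all test functions in the H\"older class $C^s$ if and only if $r_n/n^{1/s}\to\infty$. For non-integer $s>2$ the same threshold holds, up to a factor $(\log n)^4$, for every such entry law, including random signs. For $r$-wise independent Gaussian entries with $r\le n^{1-\varepsilon}$, the largest possible variance of the number of eigenvalues in a fixed interval $[-a,a]$ is of order $n^2/r$.
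\end{abstract}

\maketitle

\section{Introduction and main results}

For a real symmetric matrix $A_n$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a test function $\phi:\R\to\R$, the linear eigenvalue statistic is $\Tr\phi(A_n)=\sum_k\phi(\lambda_k)$. We study it for the reverse circulant matrix
$$RC_n=\frac1{\sqrt n}\big(x_{(i+j-1)\bmod n}\big)_{i,j=1}^n,\qquad x_0=x_n,$$
and we put
$$w_\phi=\frac1{\sqrt n}\big\{\Tr\phi(RC_n)-\E\Tr\phi(RC_n)\big\}.$$

Adhikari and Saha \cite{AS} proved asymptotic normality for even monomials and Gaussian entries. Maurya and Saha \cite{MS} proved it for even polynomials and independent entries with bounded moments, and noted that their argument reaches no other test functions. For more general patterns see \cite{KMS}, and for correlated Gaussian entries see \cite{Raj}. Non-polynomial test functions have been treated, in the language of periodograms, for fully independent entries with a smooth law \cite{FS,Fay}.

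The proof in \cite{MS} computes moments, and each moment involves boundedly many entries at a time. So it works if any $r_n$ entries are independent, where $r_n\to\infty$ arbitrarily slowly. We ask how far the class of test functions can be enlarged under this hypothesis, and how much independence a larger class costs.

Limited independence was used for Wigner matrices in \cite{SXT}, to get upper bounds on the distance to the semicircle law. For a single sum of $r$-wise independent signs, it is known that the distribution function can move by about $r^{-1/2}$ and not more \cite{BGP,DGJSV,DKN}. Moving the law of one eigenvalue is invisible in $w_\phi$, however, and our examples have to move very many eigenvalues at once. We know of no earlier lower bounds of this kind for linear eigenvalue statistics.

Throughout, $F$ is a law on $\R$ with mean $0$, variance $1$ and all moments finite.

\begin{definition}
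A random vector $x=(x_1,\ldots,x_n)$ is an \emph{$r$-independent input}, $1\le r\le n$, if any $r$ of its coordinates are independent with law $F$. An \emph{$(r_n)$-independent array} consists of one $r_n$-independent input for each $n$. We call these \emph{Gaussian} if $F=N(0,1)$.

We say that \emph{the CLT holds} if $w_\phi$ converges in distribution to a centred, possibly degenerate, normal law. We say that $\Tr\phi(RC_n)$ \emph{splits} if, for some $c>0$ and infinitely many $n$, it has probability at least $0.49$ of lying in each of two intervals which have a common length $\delta_n\ge c\sqrt n$ and are more than $\delta_n$ apart.
\end{definition}

A normal law gives an interval of length $\delta_n$ between these two at least the smaller of their masses. Hence a statistic that splits is, for those $n$, at Kolmogorov distance at least $1/10$ from every normal law. The CLT then fails, and no other centring or scaling gives a standard normal limit.

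Our first result shows that polynomials are exactly as far as one can go when only $r_n\to\infty$ is assumed.

\begin{theorem}\label{thm:poly}
Let $\phi$ be continuous and of polynomial growth.
\begin{enumerate}
\item[(i)] If the even part of $\phi$ is a polynomial, then the CLT holds for every $F$ and every $(r_n)$-independent array with $r_n\to\infty$.
\item[(ii)] Otherwise, for every sequence $\varepsilon_n\to0$ there is a Gaussian $(r_n)$-independent array with $r_n\to\infty$ for which $\Tr\phi(RC_n)$ splits with $\delta_n\ge\varepsilon_nn$.
\end{enumerate}
\end{theorem}

Our next two results give the exchange rate between smoothness and independence. For non-integer $s>0$, let $C^s$ be the class of functions on $\R$ whose derivatives of orders $0,\ldots,\lfloor s\rfloor$ are bounded, the last being uniformly H\"older with exponent $s-\lfloor s\rfloor$.

\begin{theorem}\label{thm:gauss}
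Let $F=N(0,1)$ and let $s>0$ be a non-integer.
\begin{enumerate}
\item[(i)] If $s>1$ and $r_n/n^{1/s}\to\infty$, then the CLT holds for every $\phi\in C^s$ and every $(r_n)$-independent array.
\item[(ii)] If $s>1$ and $\liminf r_n/n^{1/s}<\infty$, then $\Tr\phi(RC_n)$ splits for some compactly supported $\phi\in C^s$ and some $(r_n)$-independent array.
\item[(iii)] If $s<1$, then $\Tr\phi(RC_n)$ splits for some $\phi\in C^s$ and some $(r_n)$-independent array with $\liminf r_n/n>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
Let $F$ be any law as above and let $s>2$ be a non-integer.
\begin{enumerate}
\item[(i)] If $r_n/n^{1/s}\to\infty$, then the CLT holds for every $\phi\in C^s$ and every $(r_n)$-independent array.
\item[(ii)] If $r_n\le n^{1/s}/(\log n)^4$ for all large $n$, then $\Tr\phi(RC_n)$ splits, along a sequence of powers of $2$, for some $\phi\in C^s$ and some $(r_n)$-independent array.
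\end{enumerate}
\end{theorem}

Let $\rho(d\lambda)=|\lambda|e^{-\lambda^2}d\lambda$ be the limiting spectral distribution for independent entries \cite{BM}, and let $\cK=\{k\in\Z:1\le k<n/2\}$. The next theorem says that $r$-wise independence of Gaussian entries constrains the bulk of the spectrum only through $O(r)$ moments.

\begin{theorem}\label{thm:spec}
For $0<\varepsilon<1$ there are $C_\varepsilon$ and $n_\varepsilon$ with the following property. Let $n\ge n_\varepsilon$ and $1\le r\le n^{1-\varepsilon}$, and let $\nu$ be any symmetric law with the same moments as $\rho$ up to order $C_\varepsilon r$. Then there are a Gaussian $r$-independent input and independent variables $R_k$, $k\in\cK$, on a common probability space, such that
\begin{enumerate}
\item[(a)] at most $n^{1-\varepsilon/2}$ of the $R_k$ are assigned the law $\rho$, and all others have law $\nu$;
\item[(b)] with probability at least $1-1/n$, the eigenvalues of $RC_n$, apart from at most two, are the numbers $\pm R_k$.
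\end{enumerate}
\end{theorem}

Our last result concerns the number $N_a$ of eigenvalues in $[-a,a]$. For independent Gaussian entries its variance is of order $n$.

\begin{theorem}\label{thm:count}
Fix $a>0$ and $0<\varepsilon<1$. There are $c,C>0$ such that for all large $n$ and all $1\le r\le n^{1-\varepsilon}$,
$$c\,\frac{n^2}r\le\sup\Var N_a\le C\,\frac{n^2}r,$$
where the supremum is over Gaussian $r$-independent inputs.
\end{theorem}

\begin{remark}
Arrays are unavoidable here, because a single sequence whose first $n$ terms are $r_n$-wise independent with $r_n\to\infty$ is fully independent. We do not know whether the logarithm in Theorem \ref{thm:general} can be removed, or what the threshold is for non-Gaussian $F$ and $s<2$.
\end{remark}

Section \ref{sec:clt} contains the positive results and Section \ref{sec:spec} the proof of Theorem \ref{thm:spec}. Section \ref{sec:cons} derives its consequences. In Section \ref{sec:riesz} we build the remaining examples from Riesz products. For a discrete $F$ such a product can resonate with the lattice structure of the entries, and we control this by the reverse Minkowski theorem \cite{RS}.

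\section{Proofs of Theorems \ref{thm:poly}(i), \ref{thm:gauss}(i) and \ref{thm:general}(i)}\label{sec:clt}

We start with notation. Positive constants $c,C$ may depend on $F$, $s$, $a$, $\varepsilon$ and the fixed test functions, but not on $n$ or $r$. We always take $n$ large. The symbols $\E_0$ and $\Var_0$ refer to fully independent entries, and $Z$ is a standard complex normal variable, $\E|Z|^2=1$. Put
$$\omega=e^{2\pi i/n},\qquad \hat x(k)=n^{-1/2}\sum_{t=1}^nx_t\omega^{kt}.$$
The matrix $RC_n$ maps $(\omega^{kj})_j$ to $\omega^k\hat x(k)(\omega^{-kj})_j$. So its eigenvalues are $\pm|\hat x(k)|$ for $k\in\cK$, together with $\hat x(0)$ and, for even $n$, $-\hat x(n/2)$. Up to these one or two exceptional terms,
\begin{equation}\label{eq:trace}
\Tr\phi(RC_n)=S(\tilde\phi),\qquad S(f)=\sum_{k\in\cK}f(\hat x(k)),\qquad\tilde\phi(z)=\phi(|z|)+\phi(-|z|).
\end{equation}
Each fixed moment of the exceptional eigenvalues is bounded once $r$ is large enough, so they do not affect $w_\phi$ in the limit. For independent Gaussian entries the $\hat x(k)$, $k\in\cK$, are independent copies of $Z$.

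For $U\subset\cK$ and $\xi\in\C^U$ define $u(\xi)\in\R^n$ by $u(\xi)_t=n^{-1/2}\sum_{k\in U}\re(\bar\xi_k\omega^{kt})$. Then
\begin{equation}\label{eq:iso}
\langle u(\xi),x\rangle=\sum_{k\in U}\re\big(\bar\xi_k\hat x(k)\big),\qquad|u(\xi)|^2=|\xi|^2/2.
\end{equation}
We call $f:\C\to\R$ \emph{$T$-band-limited} if $f(z)=\int_{|\xi|\le T}e^{i\re(\bar\xi z)}G(\xi)\,d\xi$ with $\|f\|_A:=\int|G|<\infty$. Suppose $g$ is even, its Fourier transform is supported in $[-T,T]$, and $(1+|\lambda|)g(\lambda)$ is integrable. Then $g(\sqrt{z_1^2+z_2^2})$ is entire and $O(e^{T|\im z|})$ on $\C^2$. By the Paley--Wiener theorem $\tilde g$ is $T$-band-limited, and therefore
\begin{equation}\label{eq:PW}
\|\tilde g\|_A\le CT^2\int|\lambda g(\lambda)|\,d\lambda.
\end{equation}

\begin{result}[{\cite[Theorem 2 and its proof]{MS}}]\label{res:MS}
For independent entries with law $F$ and an even polynomial $Q$, every moment of $w_Q$ converges to the corresponding moment of a centred normal law.
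\end{result}

We do not use the value of the limiting variance. (In the formula of \cite[Theorem 1]{MS} the factor $2-\mathbf 1_{\{s=0\}}$ should be $2$. For Gaussian entries and $Q=\lambda^4$, \eqref{eq:trace} gives the variance $40$, while the printed formula gives $112/3$.)

The next lemma and its method are due to Gopalan--Yehudayoff \cite{GY} and Gopalan--Kane--Meka \cite{GKM}. We include a proof of the form we need.

\begin{lemma}\label{lem:fool}
There is $c_0>0$ such that, for every $r$-independent input and every $u\in\R^n$ with $|u|^2\le c_0r$ and $\max_t|u_t|\le1$,
$$\big|\E e^{i\langle u,x\rangle}-\E_0e^{i\langle u,x\rangle}\big|\le Ce^{-cr}.$$
\end{lemma}

\begin{proof}
Let $a_t=\E e^{iu_tx_t}$, so that $|a_t|\ge1-u_t^2/2\ge e^{-u_t^2}$. The variables $Y_t=e^{iu_tx_t}/a_t-1$ satisfy $\E Y_t=0$, $|Y_t|\le3$ and $\E|Y_t|^2\le4u_t^2$. Write $P(\zeta)=\prod_t(1+\zeta Y_t)=\sum_je_j\zeta^j$ and $A=\sum_{j\le r/2}e_j$. By $r$-independence, $\E A=1$ and $\E|A|^2\le e^{4|u|^2}$. Also $|P(1)|\le e^{|u|^2}$.

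Let $\Omega$ be the event that $\sum\re Y_t$, $\sum\im Y_t$ and $\sum|Y_t|^2$ all have modulus at most $r/200$. Since $|1+y|\le\exp(\re y+|y|^2/2)$, on $\Omega$ we have $|P(\zeta)|\le e^{r/10}$ for $|\zeta|=4$. Cauchy's estimate then gives $|P(1)-A|\le e^{-r/2}$.

If $V$ is one of the three sums, then $\E_0e^{|V|}\le2e^{C|u|^2}$. So $\E V^p=\E_0V^p\le2p^pe^{C|u|^2}$ for even $p\le r$. Taking the largest even $p\le r/1000$ gives $\Pb(\Omega^c)\le Ce^{C|u|^2-r/1000}$. By the Cauchy--Schwarz inequality,
$$|\E P(1)-1|\le e^{-r/2}+Ce^{C|u|^2-r/2000}.$$
Multiply by $|\prod a_t|\le1$ and take $c_0$ small.
\end{proof}

\begin{lemma}\label{lem:transfer}
There is $c_1>0$ such that, for every $r$-independent input and every $c_1\sqrt r$-band-limited $f$,
\begin{equation}\label{eq:transfer}
\E\big(S(f)-\E_0S(f)\big)^2\le\Var_0S(f)+Cn^2\|f\|_A^2e^{-cr}.
\end{equation}
If $\phi\in C^s$, $Q$ is an even polynomial, $f=\tilde\phi-\tilde Q$ and $r_n/n^{1/s}\to\infty$, then for every $(r_n)$-independent array
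\begin{equation}\label{eq:transfer2}
\|S(f)-\E_0S(f)\|_2\le\big(\Var_0S(f)\big)^{1/2}+o(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
Put $T=c_1\sqrt r$. The first two moments of $S(f)$ are integrals of terms $\E e^{i\langle u,x\rangle}$ with $|u|^2\le2T^2$ and $|u_t|\le2T/\sqrt n$. For small $c_1$, Lemma \ref{lem:fool} applies even with $r/2$ in place of $r$. This gives \eqref{eq:transfer}.

For \eqref{eq:transfer2} we may take $\phi$ even. Convolving $\phi$ with an even Schwartz kernel, whose Fourier transform is $1$ near the origin and has compact support, gives after rescaling an even $g$ with spectrum in $[1-T,T-1]$ and $|\phi-g|\le CT^{-s}$. Put $g_n(\lambda)=g(\lambda)\chi(\lambda/n)$, where $\chi$ is an even Schwartz function with $\chi(0)=1$ and spectrum in $[-1,1]$. Then $|\phi-g_n|\le CT^{-s}+C|\lambda|/n$. Hence, both for the given input and for independent entries,
$$\|S(\tilde\phi)-S(\tilde g_n)\|_2\le CnT^{-s}+C=o(\sqrt n).$$

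By \eqref{eq:PW}, $\|\tilde g_n\|_A\le Cn^3$. We claim that the first two moments of $S(\tilde g_n-\tilde Q)$ differ from their independent values by at most $n^Ce^{-cr}=o(1)$, which proves \eqref{eq:transfer2}. The purely polynomial terms agree exactly, and the purely band-limited terms were treated above. A mixed term is a monomial of bounded degree times $e^{i\langle u,x\rangle}$. Condition on the variables in the monomial. The others remain $\lceil r/2\rceil$-independent, so Lemma \ref{lem:fool} applies to them.
\end{proof}

\begin{lemma}\label{lem:var}
If $f\in C^2(\R^2)$ and $D^2f$ has polynomial growth, then
$$\limsup_{n\to\infty}\frac1n\Var_0S(f)\le C_F\Big(\E\big[|\nabla f(Z)|^4+\|D^2f(Z)\|^4\big]\Big)^{1/2},$$
where $C_F$ depends only on $F$.
\end{lemma}

\begin{proof}
Regard $S=S(f)$ as a function of $x$. Let $x^{t,\theta}$ be $x$ with $x_t$ replaced by $\theta x_t$, and put $H_t=\int_0^1n^{-1}\sum_k\|D^2f(\widehat{x^{t,\theta}}(k))\|\,d\theta$. By Taylor's formula,
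$$|S(x)-S(x^{t,0})-x_t\partial_tS(x^{t,0})|\le x_t^2H_t,\qquad|\partial_tS(x)-\partial_tS(x^{t,0})|\le|x_t|H_t.$$
Since $x_t$ is independent of $x^{t,0}$, the Efron--Stein inequality gives
$$\Var_0S\le\sum_t\E_0\big(S(x)-S(x^{t,0})\big)^2\le4\E_0|\nabla S|^2+C_F\sum_t(\E_0H_t^4)^{1/2}.$$
By \eqref{eq:iso}, $|\nabla S|^2=\frac12\sum_k|\nabla f(\hat x(k))|^2$. Finally, $\widehat{x^{t,\theta}}(k)$ has bounded moments and converges in law to $Z$, uniformly in $k\in\cK$, $t$ and $\theta$, by Lyapunov's theorem.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:poly}(i), \ref{thm:gauss}(i) and \ref{thm:general}(i)]
For an even polynomial $Q$ we have $\E w_Q^\ell=\E_0w_Q^\ell$ once $r_n\ge\ell\deg Q$. The odd part of a test function sees only the exceptional eigenvalues. So Result \ref{res:MS} gives Theorem \ref{thm:poly}(i).

Now let $\phi\in C^s$. Polynomials are dense in the Gaussian spaces $L^2$ and $W^{2,4}$ on $\R^2$. By averaging over rotations, radial functions can be approximated there by polynomials in $|z|^2$. Hence $\limsup n^{-1}\Var_0S(\tilde\phi-\tilde Q)$ can be made arbitrarily small by the choice of $Q$. For Gaussian $F$ this follows from the independence of the $\hat x(k)$. For general $F$ and $s>2$ it follows from Lemma \ref{lem:var}, since $\tilde\phi$ is then $C^2$ with bounded derivatives.

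By \eqref{eq:transfer2}, $\limsup\|w_\phi-w_Q\|_2$ is arbitrarily small as well. The limiting standard deviations of the approximating $w_Q$ form a Cauchy sequence, and the CLT for $w_\phi$ follows.
\end{proof}

\section{Proof of Theorem \ref{thm:spec}}\label{sec:spec}

We first show how to turn approximate independence into exact independence. For bits, statements of this kind are in \cite{AGM,OZ}. Write $P=F^{\otimes n}$.

\begin{lemma}\label{lem:correct}
Let $\mu_1$ be a finite positive measure on $\R^n$. Suppose that for every $I$ with $0\le|I|\le r$, its marginal on the coordinates in $I$ has density $1+g_I$ with respect to $F^{\otimes I}$, where $|g_I|\le\delta$. Then some $r$-independent input has a law
$$\mu\ge\frac{\mu_1}{1+\eta},\qquad\eta=\delta\min\{(2n+1)^r,3^n\}.$$
\end{lemma}

\begin{proof}
Put $g=\sum_{|I|\le r}\sum_{J\subset I}(-1)^{|I\setminus J|}g_J$, so that $|g|\le\eta$. Let $|A|\le r$. Since $\E_0[g_J\mid x_A]=g_{J\cap A}$, the inner sum has conditional expectation $0$ given $x_A$ unless $I\subset A$. By M\"obius inversion, $\E_0[g\mid x_A]=g_A$. So the positive measure $\mu=(\mu_1+(\eta-g)P)/(1+\eta)$ has the required marginals.
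\end{proof}

We also use the restricted isometry property of random sets of frequencies.

\begin{result}[{\cite{RV}, \cite[Theorem 12.31]{FR}}]\label{res:RIP}
Let $k_1,\ldots,k_M$ be independent uniform residues modulo $n$, where $\ell(\log n)^5\le M\le n$. With probability tending to $1$, every $u$ with at most $\ell$ non-zero coordinates satisfies
$$\tfrac12|u|^2\le\frac nM\sum_{i=1}^M|\hat u(k_i)|^2\le\tfrac32|u|^2.$$
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
We construct a vector $y$ with the desired spectrum, show that its marginals are almost Gaussian, and then correct them.

\smallskip\noindent\textbf{Step I. The model.}
Use Result \ref{res:RIP} with $M=\lfloor n^{1-\varepsilon/2}\rfloor$ and $\ell=2r$. With probability tending to $1$, no residue is drawn more than $\log n$ times. Fix a sample with both properties, and let $\Lambda$ be the set of $k\in\cK$ such that $k$ or $-k$ was drawn. Every real $u$ with at most $2r$ non-zero coordinates then satisfies
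\begin{equation}\label{eq:lower}
\sum_{k\in\Lambda\cup\{0,n/2\}}|\hat u(k)|^2\ge\beta|u|^2,\qquad\beta=n^{-2\varepsilon/3}.
\end{equation}
The index $n/2$ is omitted when $n$ is odd.

Let $R_k$ have law $\rho$ for $k\in\Lambda$ and law $\nu$ for $k\in\cK\setminus\Lambda$. Define $y\in\R^n$ by $\hat y(k)=R_ke^{i\theta_k}$ for $k\in\cK$, with uniform phases $\theta_k$, and let $\hat y(0)$ and $\hat y(n/2)$ be $N(0,1)$. All these variables are independent. If $\nu=\rho$, then $y$ is a standard Gaussian vector.

\smallskip\noindent\textbf{Step II. The marginals.}
Let $m=\lceil60r/\varepsilon\rceil$, and choose $C_\varepsilon$ so that $2m\le C_\varepsilon r$. Let $u$ be supported on a set $I$ with $|I|\le2r$, so that $|\hat u(k)|^2\le2r|u|^2/n$. By Parseval's identity, $\langle u,y\rangle$ is a sum of independent terms, one for each frequency $0\le k\le n/2$.

By \eqref{eq:lower}, the frequencies in $\Lambda\cup\{0,n/2\}$ contribute to $\E e^{i\langle u,y\rangle}$ a factor at most $e^{-\beta|u|^2/2}$. For any other $k$, the term $2\re(\overline{\hat u(k)}\hat y(k))$ has the same first $2m$ moments as $N(0,2|\hat u(k)|^2)$. By Taylor's formula, its factor differs from the Gaussian one by at most $2|\hat u(k)|^{2m}/m!$. Therefore
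\begin{align*}
\big|\E e^{i\langle u,y\rangle}-e^{-|u|^2/2}\big|
&\le\frac n{m!}\Big(\frac{2r|u|^2}n\Big)^me^{-\beta|u|^2/2}\\
&\le n\Big(\frac{8r}{n\beta}\Big)^me^{-\beta|u|^2/4}\le n^{1-\varepsilon m/4}e^{-\beta|u|^2/4}.
\end{align*}
Let $p_I$ be the density of $y_I$ and $\gamma_I$ the standard Gaussian density on $\R^I$. Fourier inversion gives
\begin{equation}\label{eq:dens}
\|p_I-\gamma_I\|_\infty\le n^{1+r-\varepsilon m/4}\le n^{-13r}\qquad(|I|\le2r).
\end{equation}

\smallskip\noindent\textbf{Step III. Truncation and correction.}
Lemma \ref{lem:correct} needs a relative error, so we restrict to a box. Let $B=[-b,b]$ with $b^2=10\log n$. Then $F(B^c)\le n^{-5}$, and $\gamma_I\ge n^{-6r}$ on $B^I$ for $|I|\le r$.

For disjoint $I,J$ of size at most $r$, put $p_{I,J}(x_I)=\int_{(B^c)^J}p_{I\cup J}\,dx_J$, and define $\gamma_{I,J}$ likewise. Writing $\mathbf 1_{B^c}=1-\mathbf 1_B$ in each coordinate, we get from \eqref{eq:dens}
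$$|p_{I,J}-\gamma_{I,J}|\le(1+2b)^rn^{-13r}\le n^{-12r}.$$
Let $\mu_0$ be the law of $y$ restricted to $B^n$. By the Bonferroni inequalities, on $B^I$ the density of its $I$-marginal is $\sum_{|J|<r}(-1)^{|J|}p_{I,J}$, with an error of at most $\sum_{|J|=r}p_{I,J}$. The same holds for $\mathbf 1_{B^n}P$ with $\gamma_{I,J}$. Off $B^I$ both densities vanish, and on $B^I$ they differ by at most
$$(n+1)^rn^{-12r}+2\sum_{|J|=r}\gamma_{I,J}\le3n^{-4r}\gamma_I.$$

Apply Lemma \ref{lem:correct} to $\mu_1=\mu_0+\mathbf 1_{\R^n\setminus B^n}P$ with $\delta=3n^{-4r}$. Then $\eta\le n^{-2}$ and $\mu\ge\mu_0/(1+\eta)$. Moreover $\Pb(y\notin B^n)\le2n^{-4}$. So an input $x$ with law $\mu$ can be coupled with $y$ in such a way that $\Pb(x\ne y)\le1/n$. This proves the theorem.
\end{proof}

\section{Proofs of Theorems \ref{thm:poly}(ii), \ref{thm:gauss}(ii) and \ref{thm:count}}\label{sec:cons}

An equal mixture of two $r$-independent inputs is $r$-independent. So, to make a statistic split, it suffices to find one $r$-independent input under which it concentrates away from its value for independent entries. For the sizes $n$ not used in a construction we take independent entries.

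\begin{proof}[Proof of Theorem \ref{thm:poly}(ii)]
Fix $r\ge2$ and let $m=\lceil C_{1/2}\,r\rceil$. In $L^1(\rho)$, the even part of $\phi$ lies outside the closed subspace of polynomials of degree at most $m$. By the Hahn--Banach theorem and symmetrization, there is an even $h$ with $|h|\le1$ that annihilates these polynomials and has $\beta_r:=\int\phi h\,d\rho>0$.

Apply Theorem \ref{thm:spec} to $\nu=(1+h)\rho$. By the law of large numbers, $n^{-1}\Tr\phi(RC_n)\to\int\phi\,d\rho+\beta_r$ in probability. For independent entries the limit is $\int\phi\,d\rho$. So for all $n\ge n(r)$ the mixture has the required two intervals with $\delta_n=\beta_rn/5$, and this exceeds $\max(\varepsilon_nn,\sqrt n)$. Now let $r_n\to\infty$ so slowly that $n\ge n(r_n)$ for large $n$.
\end{proof}

For the other two statements we need explicit measures $\nu$. Let $N\ge4$ be even and $\frac1{2\sqrt N}\le d\le\frac1{\sqrt N}$. Put $B_j=\sqrt N2^{-N}\binom N{N/2+j}$ and
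$$g(\lambda)=(-1)^jB_j\quad\text{for }|\lambda-jd|<d/2,\ |j|\le N/2,$$
with $g=0$ elsewhere. Since $N$-th differences annihilate polynomials of degree less than $N$, the function $g$ is orthogonal to them. From
\begin{equation}\label{eq:ratio}
\frac{B_j}{B_{j-1}}=\frac{N+1-(2j-1)}{N+1+(2j-1)},\qquad\tfrac12\le B_0\le1,
\end{equation}
we get $B_j\le e^{-2j^2/(N+1)}$, and hence $|g(\lambda)|\le Ce^{-3\lambda^2/2}$. We also get that $|g|$ is bounded below on each fixed interval when $N$ is large. For a small absolute constant $c_2>0$,
$$\nu_N(d\lambda)=\rho(d\lambda)+c_2\lambda^2g(\lambda)\,d\lambda$$
is therefore a symmetric law with $|\nu_N-\rho|\le\rho$. It has the same moments as $\rho$ up to order $N-3$.

We shall also use the standard fact that, for non-integer $s$,
\begin{equation}\label{eq:lac}
T_{i+1}\ge2T_i\ge2,\quad\|\psi_i^{(j)}\|_\infty\le C_jT_i^j\ \ (j\ge0)\quad\Longrightarrow\quad\sum_iT_i^{-s}\psi_i\in C^s.
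\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
For some $A\ge1$ there are infinitely many $n$ with $r_n\le r:=\lfloor An^{1/s}\rfloor$. Since $s>1$, we have $r\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For such $n$, let $N$ be the least even integer exceeding $C_\varepsilon r+3$, and take $d=N^{-1/2}$. Fix an even smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and put
$$\psi_n(\lambda)=N^{-s/2}\chi(\lambda)\cos(\pi\sqrt N\lambda).$$
The cosine has the same sign as $g$. So, for a constant $\beta>0$,
$$\int\psi_n\,d(\nu_N-\rho)\ge cN^{-s/2}\ge\beta n^{-1/2}.$$

Choose sizes $n_1<n_2<\cdots$, with corresponding values $N_i$, such that $N_{i+1}\ge4N_i$ and $\sum_{l>i}N_l^{-s/2}\le\beta n_i^{-1/2}/2$. Choose signs successively so that the integral of $\pm\psi_{n_i}$ against $\nu_{N_i}-\rho$ does not cancel that of the sum of the earlier terms. Then $\phi=\sum_i\pm\psi_{n_i}$ lies in $C^s$ by \eqref{eq:lac}, and
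$$\Big|\int\phi\,d(\nu_{N_i}-\rho)\Big|\ge\tfrac12\beta n_i^{-1/2}.$$

At $n=n_i$ apply Theorem \ref{thm:spec} to $\nu_{N_i}$. The mean of $2\sum_k\phi(R_k)$ differs from $\E_0S(\tilde\phi)$ by at least $\beta\sqrt n/3$. Both sums have variance at most $2n\|\phi\|_\infty^2$. Taking $n_1$ large makes $\|\phi\|_\infty$ as small as we please without changing $\beta$. By Chebyshev's inequality the mixture splits with $\delta_n=\beta\sqrt n/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
For the lower bound, take an even $N$ with $C_\varepsilon r+3\le N\le Cr$ which is also large in terms of $a$. Choose $d$ so that $a=(j_0+\frac12)d$ for an integer $j_0$. With $b_j=d(j^2d^2+d^2/12)B_j$ we have
$$\int_{-a}^a\lambda^2g\,d\lambda=\sum_{|j|\le j_0}(-1)^jb_j=(-1)^{j_0}b_{j_0}+\frac12\sum_{j=-j_0}^{j_0-1}(-1)^j(b_j-b_{j+1}).$$
By \eqref{eq:ratio}, the second differences of $b_j$ are $O(N^{-3/2})$ in this range. Grouping the last sum in pairs shows that it is $O(1/N)$, whereas $b_{j_0}\ge cN^{-1/2}$. Hence $|(\nu_N-\rho)([-a,a])|\ge cr^{-1/2}$. Under the input from Theorem \ref{thm:spec}, $|\E N_a-\E_0N_a|\ge cn/\sqrt r-O(1)$. The mixture thus has variance at least $cn^2/r$.

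For the upper bound we may assume that $T=c_1\sqrt r\ge1$, since $N_a\le n$. Let $\chi$ be an even Schwartz probability density with spectrum in $[-1,1]$. The function $v=\chi*(1+|\cdot|)^{-4}$ is comparable to $(1+|\lambda|)^{-4}$. For large $C$, the even functions
$$g^\pm(\lambda)=\big(\mathbf 1_{[-a,a]}*T\chi(T\,\cdot)\big)(\lambda)\pm C\big\{v(T(\lambda-a))+v(T(\lambda+a))\big\}$$
are uniformly bounded and satisfy $g^-\le\mathbf 1_{[-a,a]}\le g^+$ and $\int(g^+-g^-)\,d\rho\le C/T$. By \eqref{eq:PW} and \eqref{eq:transfer},
$$\E\big(S(\tilde g^\pm)-\E_0N_a\big)^2\le C\big(n+n^2T^4e^{-cr}+n^2T^{-2}\big)\le Cn^2/r.$$
Since $S(\tilde g^-)\le N_a\le S(\tilde g^+)+2$, the upper bound follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:gauss}(iii) and \ref{thm:general}(ii)}\label{sec:riesz}

We now tilt the product law directly, using a radial function with a gap in its spectrum. Fix a non-zero smooth $\chi\ge0$ with compact support in $(0,1)$. With the Bessel function $J_0$, put
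$$\psi_T(\lambda)=c_3\sqrt T\,\lambda^2\int\chi(\tau-T)J_0(\tau\lambda)\,d\tau,\qquad h(z)=h_T(z)=\psi_T(|z|).$$
Let $\cA=\{\xi\in\C:T\le|\xi|\le T+1\}$. For small $c_3>0$ and all large $T$,
\begin{equation}\label{eq:h}
h(z)=\int_{\cA}e^{i\re(\bar\xi z)}G(\xi)\,d\xi,\qquad|G|\le T^{-1/2},\qquad|h|\le1,\qquad\E h(Z)^2\ge c.
\end{equation}
Indeed, $G$ is $-c_3\sqrt T$ times the Laplacian of $\chi(|\xi|-T)/(2\pi|\xi|)$. The bound $|J_0(y)|\le y^{-1/2}$ gives $|h|\le1$. For this, use the definition when $|z|\le1$ and the representation by $G$ when $|z|>1$. On $[\frac12,1]$ the usual asymptotic formula for $J_0$ gives
$$\psi_T(\lambda)=c_3\sqrt{2/\pi}\,\lambda^{3/2}\re\Big(e^{i(T\lambda-\pi/4)}\int\chi(\tau)e^{i\tau\lambda}d\tau\Big)+O(1/T).$$
The integral does not vanish there, and the last bound in \eqref{eq:h} follows. Also $\|\psi_T^{(j)}\|_\infty\le(T+1)^j$ by Bernstein's inequality.

For $K\subset\cK$ consider the Riesz product
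\begin{equation}\label{eq:riesz}
\Pi_K(x)=\prod_{k\in K}\big(1+h(\hat x(k))\big)=1+\sum_{\emptyset\ne U\subset K}\int_{\cA^U}e^{i\langle u(\xi),x\rangle}\prod_{k\in U}G(\xi_k)\,d\xi.
\end{equation}
It is non-negative. Both examples will be obtained by correcting $\Pi_KP$ and applying the following lemma.

\begin{lemma}\label{lem:glue}
Let $s>0$ be a non-integer. Suppose that along an infinite set of $n$ we have $r\ge n^c$, $T\to\infty$, numbers $D$ with $DT^{-s}/\sqrt n\to\infty$, and $r$-independent inputs under which $S(h_T)=m_1+o_{\Pb}(D)$. Suppose also that $S(h_T)=m_0+o_{\Pb}(D)$ for independent entries, where $m_0,m_1$ are deterministic and $|m_1-m_0|\ge D$. Then $\Tr\phi(RC_n)$ splits under the mixtures for some $\phi\in C^s$.
\end{lemma}

\begin{proof}
Take $\phi=\sum_iT_i^{-s}\psi_{T_i}$, where $T_i=T(n_i)$ and the sizes $n_i$ are chosen inductively. We require $T_i\ge2T_{i-1}$ and $T_i^{-s}\le2^{-i}/n_{i-1}$. Then $\phi\in C^s$ by \eqref{eq:lac}, and the terms after the $i$-th contribute at most $1$ to the trace at size $n_i$.

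The sum of the terms before the $i$-th is a fixed function with bounded derivatives of every order. Use \eqref{eq:transfer2} with $Q=0$ and a large smoothness index, together with Lemma \ref{lem:var}. Under both inputs, the trace of this function is within $O_{\Pb}(\sqrt n)$ of the same number. So if $n_i$ is large enough, under each input $\Tr\phi(RC_{n_i})$ is within $DT^{-s}/4$ of a constant with probability at least $0.98$. The two constants differ by at least $2DT^{-s}$.
\end{proof}

\begin{result}[Bourgain \cite{Bou}]\label{res:Bou}
Let $p>2$. Among any $m$ orthogonal functions $f_k$ bounded by $1$ on a probability space, there is a set $K$ of at least $m^{2/p}$ indices such that $\|\sum_{k\in K}a_kf_k\|_p\le C_p(\sum|a_k|^2)^{1/2}$ for all scalars $a_k$.
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(iii)]
Choose $p>2$ with $2/p>(1+s)/2$, and apply Result \ref{res:Bou} to the characters $t\mapsto\omega^{kt}$, $k\in\cK$. Let $r=\lfloor cn\rfloor$ with $c$ small. By H\"older's inequality, for $\xi\in\C^K$ and $|I|\le r$,
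$$\sum_{t\in I}u(\xi)_t^2\le C_p^2(|I|/n)^{1-2/p}|\xi|^2\le|\xi|^2/4.$$
So $|\E_0[e^{i\langle u(\xi),x\rangle}\mid x_I]|\le e^{-|\xi|^2/8}$ by \eqref{eq:iso}. With $T=4\sqrt n$, \eqref{eq:riesz} gives
$$\big|\E_0[\Pi_K\mid x_I]-1\big|\le\big(1+C\sqrt Te^{-T^2/8}\big)^n-1\le4^{-n}.$$
Lemma \ref{lem:correct} yields an $r$-independent input whose law is within $o(1)$ of $\Pi_KP$ in total variation.

Under the normalization of $\Pi_KP$ the $\hat x(k)$ are still independent. Since $\E h(Z)\to0$, the mean of $h(\hat x(k))$ increases by at least a positive constant for each $k\in K$. Under both laws $S(h)$ fluctuates by $O_{\Pb}(\sqrt n)$. So Lemma \ref{lem:glue} applies with $D=cn^{2/p}$.
\end{proof}

We turn to a general law $F$. For a vector $w$, let $\Delta(w)$ be its squared distance to the integer lattice. Let $X,X'$ be independent with law $F$, and put $\alpha=|X-X'|/2\pi$. For real $y$,
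$$|\E e^{iyX}|^2=\E\cos(2\pi\alpha y)\le\exp\big(-8\E\Delta(\alpha y)\big).$$
Choose $0<\alpha_0<\alpha_1$ with $\kappa:=4\Pb(\alpha_0\le\alpha\le\alpha_1)>0$. Let $\E'$ denote the average over $\alpha$ conditioned on this event. By Jensen's inequality, for $u\in\R^n$ and $|I|\le r$,
\begin{equation}\label{eq:cf}
\big|\E_0[e^{i\langle u,x\rangle}\mid x_I]\big|\le e^r\,\E'e^{-\kappa\Delta(\alpha u)}.
\end{equation}

For large $U$, the vector $\alpha u(\xi)$ may come close to a non-zero integer vector. The next lemma bounds the total effect of all such resonances. From now on $n$ is a power of $2$. Let $L$ be the least power of $2$ with $\kappa L\ge100\pi e^2(\log n+2)^2$, and put $H=n/L$.

\begin{lemma}\label{lem:lattice}
Let $K\subset\cK$ consist of at most $H/(8\log n)$ odd integers, and suppose that the residues $\pm k$, $k\in K$, are distinct modulo $H$. Let $\log n\le T\le n^{1/4}$. There is $\theta>0$, depending only on $F$, such that for large $n$, all $\alpha\in[\alpha_0,\alpha_1]$ and all $v\in\R^n$,
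$$\sum_{U\subset K}\theta^{|U|}\int_{\cA^U}e^{-\kappa\Delta(\alpha u(\xi)+\alpha v)}\,d\xi\le12.$$
\end{lemma}

We postpone its proof and first finish the theorem.

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Put $r=\lfloor n^{1/s}/(\log n)^4\rfloor$ and $T^2=C_1r\log n$, where $C_1$ is a large constant. Then $T^4=o(n^{2/s})$, and $2/s<1$.

\smallskip\noindent\textbf{Step I. The frequencies.}
Draw $M=\lfloor H/(8\log n)\rfloor$ uniform residues modulo $n$. Discard the even ones, and those congruent modulo $H$ to another sample or to its negative. The expected number lost for the second reason is at most $2M^2/H=o(M)$. Let $K\subset\cK$ represent the remaining samples up to sign. By Result \ref{res:RIP}, some choice has $|K|\ge M/3\ge cn/(\log n)^3$ and
$$\sum_{k\in K}|\hat u(k)|^2\le\frac{3M}{2n}|u|^2$$
whenever $u$ has at most $n^{2/s}$ non-zero coordinates.

Let $u=u(\xi)$ with $\xi\in\C^K$, and let $u_I$ be its restriction to $I$. The Fourier transform of $u$ is supported on $\pm K$. Applying Parseval's identity and the last bound to $|u_I|^2=\langle u,u_I\rangle$, we obtain
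\begin{equation}\label{eq:spread}
|u_I|\le\sqrt{3M/n}\,|u|=o(|u|)\qquad(|I|\le n^{2/s}).
\end{equation}

\smallskip\noindent\textbf{Step II. The expansion.}
Let $Y\subset\cK$ with $|Y|\le2$. Let $v=u(\zeta)$, where $\zeta\in\C^Y$ and $|\zeta_k|\le2T+2$. Note that $|v_t|\le2|v|/\sqrt n$. We claim that for $\alpha\in[\alpha_0,\alpha_1]$,
\begin{equation}\label{eq:main}
\sum_{\emptyset\ne U\subset K\setminus Y}T^{-|U|/2}\int_{\cA^U}e^{-\kappa\Delta(\alpha u(\xi)+\alpha v)}\,d\xi\le e^{-cT^2},
\end{equation}
with $c$ depending only on $F$.

By Lemma \ref{lem:lattice}, the terms with $|U|>T^2$ sum to at most $12(\theta\sqrt T)^{-T^2}\le e^{-T^2}$.

Suppose $|U|\le T^2$, and put $w=\alpha(u(\xi)+v)$. The two summands are orthogonal, and $|w|^2\le CT^4$. So the set $I=\{t:|w_t|>1/2\}$ has at most $n^{2/s}$ elements. By \eqref{eq:spread} and the bound on $|v_t|$, we have $|w_I|=o(|w|)$. Hence
$$\Delta(w)\ge|w|^2-|w_I|^2\ge|w|^2/2\ge\alpha_0^2T^2|U|/4.$$
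These terms therefore sum to at most $(1+C\sqrt Te^{-\kappa\alpha_0^2T^2/4})^n-1$. Since $T^2/\log n\to\infty$, this proves \eqref{eq:main}.

Take $C_1$ so large that $e^{r-cT^2}\le n^{-4r}$. From \eqref{eq:riesz}, \eqref{eq:cf} and \eqref{eq:main},
\begin{equation}\label{eq:invisible}
\Big|\E_0\big[e^{i\langle v,x\rangle}(\Pi_{K\setminus Y}-1)\bigm|x_I\big]\Big|\le n^{-4r}\qquad(|I|\le r).
\end{equation}
With $Y=\emptyset$, Lemma \ref{lem:correct} gives an $r$-independent input whose law is within $o(1)$ of $\Pi_KP$ in total variation.

\smallskip\noindent\textbf{Step III. The statistic.}
Put $f_k=h+h^2$ for $k\in K$, and $f_k=h$ for $k\in\cK\setminus K$. These functions are $(2T+2)$-band-limited and have $\|f_k\|_A\le CT$. Their Fourier densities are uniformly bounded, because $|G*G|\le\int|G|^2\le C$. For $v$ as in Step II we have $\max_t|v_t|=o(1)$, and expanding the logarithm of the characteristic function gives
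$$\big|\E_0e^{i\langle v,x\rangle}-e^{-|v|^2/2}\big|\le Cn^{-1/2}|v|^3e^{-|v|^2/4}.$$
Integrate this bound, and \eqref{eq:invisible} with $I=\emptyset$, against the Fourier densities. For $|Y|\le2$ we get
$$\E_0\Big[\Pi_K\prod_{k\in Y}h(\hat x(k))\Big]=\E_0\Big[\Pi_{K\setminus Y}\prod_{k\in Y}f_k(\hat x(k))\Big]=\prod_{k\in Y}\E f_k(Z)+O(n^{-1/2}).$$
With $m_1=\sum_{k\in\cK}\E f_k(Z)$, it follows that $\E_0[\Pi_K(S(h)-m_1)^2]=O(n^{3/2})$. The same calculation without the tilt gives $\E_0(S(h)-m_0)^2=O(n^{3/2})$, where $m_0=|\cK|\E h(Z)$. Finally,
$$D:=m_1-m_0=|K|\,\E h(Z)^2\ge\frac{cn}{(\log n)^3},\qquad\frac{DT^{-s}}{\sqrt n}\ge c(\log n)^{3s/2-3}\to\infty.$$
Lemma \ref{lem:glue} now gives the theorem.
\end{proof}

It remains to prove Lemma \ref{lem:lattice}. The determinant of a sublattice means its covolume in its own span.

\begin{result}[{Regev and Stephens-Davidowitz \cite[Theorem 1.2]{RS}}]\label{res:RS}
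If every sublattice of a lattice $\Gamma\subset\R^H$ has determinant at least $1$, then $\sum_{p\in\Gamma}e^{-\pi t^2|p|^2}\le3/2$ for $t=10(\log H+2)$.
\end{result}

\begin{proof}[Proof of Lemma \ref{lem:lattice}]
Split the coordinates into their $L$ residue classes modulo $L$, and write $\Delta=\sum_b\Delta_b$ accordingly. By the inequality of arithmetic and geometric means, $e^{-\kappa\Delta}\le L^{-1}\sum_be^{-\kappa L\Delta_b}$. So we may fix $b$ and prove the bound with $\kappa L\Delta_b$ in place of $\kappa\Delta$.

For $\xi\in\C^K$, let $B\xi\in\R^H$ be the restriction of $\alpha u(\xi)$ to the class $b$, and let $v'$ be the restriction of $\alpha v$. Since the residues $\pm k$ are distinct modulo $H$,
$$|B\xi|^2=\alpha^2|\xi|^2/(2L).$$
The image $V$ of $B$ has dimension $2|K|$ and is invariant under the cyclic shift $\sigma$ of $\R^H$. Since every $k\in K$ is odd, $\sigma^{H/2}=-1$ on $V$. Write $p_V$ for the orthogonal projection of $p$ on $V$, and define the $\sigma$-invariant quadratic form
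$$q(p)=|p-p_V|^2+n^{-4}|p_V|^2.$$

\smallskip\noindent\textbf{Step I. There is no dense sublattice.}
For a sublattice $\Gamma\subset\Z^H$, put $\Psi(\Gamma)=\log\det_q\Gamma+\rank\Gamma$, with $\Psi(\{0\})=0$. We show that $\Psi\ge0$ by the usual semistability argument (see \cite{Gra}). The Euclidean determinant of $\Gamma$ is at least $1$, so
\begin{equation}\label{eq:det}
{\det}_q\Gamma\ge n^{-4|K|}\ge e^{-H/2}.
\end{equation}

Only finitely many sublattices have determinant below a given bound, so $\Psi$ attains its minimum. The standard inequality $\det(\Gamma+\Gamma')\det(\Gamma\cap\Gamma')\le\det\Gamma\det\Gamma'$ shows that a sum of two minimizers is a minimizer. Hence there is a largest minimizer $\Gamma_*$, and it is $\sigma$-invariant.

If $\sigma^{H/2}=1$ on $\Gamma_*$, then $\Gamma_*$ is orthogonal to $V$. In that case $q$ is Euclidean on $\Gamma_*$, and $\Psi(\Gamma_*)\ge0$. Otherwise $(\sigma^{H/2}-1)\Gamma_*$ is a non-zero $\sigma$-invariant sublattice of $\Gamma_*$ that is annihilated by $\sigma^{H/2}+1$. As $H$ is a power of $2$, the polynomial $X^{H/2}+1$ is irreducible over $\mathbb Q$. So $\rank\Gamma_*\ge H/2$, and \eqref{eq:det} again gives $\Psi(\Gamma_*)\ge0$.

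Thus Result \ref{res:RS} applies to $\Z^H$ with the form $e^2q$. By Poisson summation, translating a lattice does not increase its Gaussian mass. Our choice of $L$ therefore gives
\begin{equation}\label{eq:theta}
\sum_{p\in\Z^H-v'}e^{-\kappa Lq(p)}\le\frac32.
\end{equation}

\smallskip\noindent\textbf{Step II. Summation.}
Extend $\xi\in\cA^U$ by zeros to $K$. We have $\Delta_b=|p-B\xi|^2$ for some $p\in\Z^H-v'$ with $|p|\le|B\xi|+\sqrt H\le n$. For this $p$ we have $|p-p_V|^2\ge q(p)-n^{-2}$. Define $\xi(p)\in\C^K$ by $p_V=B\xi(p)$, and put $\kappa'=\kappa\alpha_0^2/2$. Since $\kappa Ln^{-2}\le1$,
$$e^{-\kappa L\Delta_b}\le e\sum_{p\in\Z^H-v'}e^{-\kappa Lq(p)}e^{-\kappa'|\xi-\xi(p)|^2}.$$

Take $\theta=\kappa'/(2\pi)$. For each $p$,
$$\sum_{U\subset K}\theta^{|U|}\int_{\cA^U}e^{-\kappa'|\xi-\xi(p)|^2}d\xi=\prod_{k\in K}\Big(e^{-\kappa'|\xi_k(p)|^2}+\theta\int_{\cA}e^{-\kappa'|z-\xi_k(p)|^2}dz\Big).$$
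If $|\xi_k(p)|\ge T/2$, both terms of the $k$-th factor are at most $1/2$. If $|\xi_k(p)|<T/2$, the first is at most $1$ and the second is at most $e^{-\kappa'T^2/4}\le1/n$. So the product is at most $e$. Together with \eqref{eq:theta}, this bounds the sum in the lemma by $3e^2/2<12$.
\end{proof}

\end{document}
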